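# Small-Step Gradient Descent Trains Shallow ReLU Networks at Nearly Quadratic Width on Diffuse High-Dimensional Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a shallow ReLU network is known to reach risk $\widetilde O(1/(n\gamma^2))$ from $n$ examples with neural tangent kernel (NTK) margin $\gamma$. At the standard initialization scale, the available guarantees require a width of order $\gamma^{-8}$. We show that the correct exponent for small-step gradient descent on diffuse high-dimensional inputs is $2$.

Fix $K$ and $\varepsilon>0$, and let the dimension $d$ be large. Suppose that the input density on the unit sphere, the sample size and the width are at most $d^K$. For the logistic loss, symmetric Gaussian initialization and a polynomially small step size, width $d^\varepsilon\gamma^{-2}$ suffices for the last iterate to have risk $\widetilde O(1/(n\gamma^2))$. For every step size at most one, width $d^\varepsilon\max\{\gamma^{-2},\gamma^{-3}/d\}$ suffices. Conversely, some distributions in this class require width $\Omega(\gamma^{-2}/(d\log d))$ under any training method, and the upper bounds fail without the density assumption. The proof compares the change of the gradient with its initial norm, and does not need the network to be pointwise close to its linearization.

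**Keywords:** Learning theory, ReLU networks, Overparameterization, Gradient descent, Neural tangent kernel

## 1 Introduction

A basic question about neural networks is how many neurons gradient descent needs in order to find a good predictor. For classification, the standard answer is stated in terms of the margin $\gamma$ with which the NTK (Jacot et al., 2018) separates the data. Ji and Telgarsky (2020) proved that a shallow ReLU network of width $\widetilde O(\gamma^{-8})$ can be trained to small test error. Lei et al. (2026) improved the risk bound at this width to $\widetilde O(1/(n\gamma^2))$.

The two requirements are far apart. About $\gamma^{-2}$ examples suffice to learn, yet the analysis uses about $\gamma^{-8}$ neurons. For the XOR problem in dimension $d$, this means $d^2$ examples and $d^8$ neurons. The eighth power arises because the proofs approximate the network by a linear model at every training point. Munteanu et al. (2022) avoid it by enlarging the initial weights until the activation patterns stop changing, which leaves the standard scale open. This leads to the following question.

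*At the standard initialization scale, can gradient descent attain the rate $1/(n\gamma^2)$ with about $\gamma^{-2}$ neurons?*

We show that it can when the inputs are diffuse and high-dimensional. Our upper bounds concern the logistic loss and the network and initialization of Lei et al. (2026). They assume that $d$ is large and that the input density, the sample size and the width are bounded by a fixed power of $d$. The labels are restricted only by the margin. Our contributions are as follows.

1. We prove a *relative linearization* theorem. When each neuron moves a short distance, every linear combination of the sample gradients changes by a small fraction of its initial norm, up to two explicit error terms.

2. We deduce that the last iterate has risk $\widetilde O(1/(n\gamma^2))$ at width $d^\varepsilon\gamma^{-2}$, for a polynomially small step size. Constant step sizes are allowed at width $d^\varepsilon\max\{\gamma^{-2},\gamma^{-3}/d\}$. For XOR on the sphere, both widths are of order $d^{2+\varepsilon}$.

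3. We show that the exponent $2$ cannot be lowered over this class of distributions. We also give inputs outside the class on which the same risk bound requires width of order at least $\gamma^{-4}$.

Section 2 reviews earlier work and Section 3 describes the setting. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Related Work

### 2.1 Optimization

Nitanda et al. (2019) analyzed gradient descent under an NTK margin. For ReLU networks, the width $\widetilde O(\gamma^{-8})$ of Ji and Telgarsky (2020) reappears in Lei et al. (2026) and, at fixed depth, in Chen et al. (2021) and Li et al. (2025). Taheri and Thrampoulidis (2024) obtained $\widetilde O(\gamma^{-4})$ for smooth activations.

Smaller widths are known when the initialization may be rescaled so that training is essentially linear. In this way, Munteanu et al. (2022) reached small training loss at width $O(\gamma^{-2}\log n)$, and Daniely (2020) obtained nearly optimal network sizes for isotropic inputs. The scale matters: Proposition 9 shows that the risk bound at quadratic width is false for general inputs at the standard scale.

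### 2.2 Generalization

Ji and Telgarsky (2020) and Chen et al. (2021) proved bounds of order $n^{-1/2}$ for gradient descent. The rate $\widetilde O(1/(n\gamma^2))$ was obtained through stability for smooth activations (Taheri and Thrampoulidis, 2024), and through Rademacher complexity for ReLU networks (Lei et al., 2026; Li et al., 2025).

Ghorbani et al. (2021) and Montanari and Zhong (2022) studied the *linearized* network on spherical inputs when the sample size and the width are polynomial in $d$. We borrow their division into low and high harmonic degrees. Our estimates must hold uniformly over moving weights, and for samples that may be far larger than the number of parameters.

## 3 Shallow ReLU Networks

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\mu$ its uniform probability measure. The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a distribution $\rho$ on $\mathbb S\times\{\pm1\}$, and $\rho_S$ denotes its empirical measure. For $\sigma(a)=\max\{a,0\}$ and $W=(w_1,\dots,w_m)\in\mathbb R^{md}$, put

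$$\Phi(W;x)=\sum_{j=1}^m a_j\sigma(w_j^\top x),\qquad \nabla\Phi(W;x)=\big(a_jx\,\mathbb I[w_j^\top x\ge0]\big)_{j=1}^m .$$

The width $m=2M$ is even. For $j\le M$, we fix $a_j=-a_{j+M}=m^{-1/2}$ and draw $w_{1,j}=w_{1,j+M}$ independently from $N(0,I_d)$. We call neurons $j$ and $j+M$ *partners*. The initial network satisfies $\Phi(W_1;\cdot)=0$.

We use the logistic loss $\ell(z)=\log(1+e^{-z})$. The population and empirical risks are

$$F(W)=\mathbb E_\rho\,\ell(y\Phi(W;x)),\qquad F_S(W)=\mathbb E_{\rho_S}\ell(y\Phi(W;x)).$$

**Definition 1 (Gradient descent).** For a step size $\eta>0$, the iterates are

$$W_{t+1}=W_t-\frac\eta n\sum_{i=1}^n y_i\,\ell'(y_i\Phi(W_t;x_i))\,\nabla\Phi(W_t;x_i).$$

Fix an integer $K\ge1$ and a number $\varepsilon\in(0,1)$.

**Assumption 1 (Diffuse inputs and polynomial sizes).** The input marginal of $\rho$ has density at most $d^K$ with respect to $\mu$. Moreover, $n,m\le d^K$.

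For example, one may condition $\mu$ on any event of probability at least $d^{-K}$. Discrete inputs, such as the Boolean hypercube, are not covered.

**Notation.** We write

$$\lambda=\log d,\qquad \nu=\varepsilon/16,\qquad r=d^{-2\nu}.$$

Unless stated otherwise, constants denoted by $C$ or hidden in $\lesssim$ and $\asymp$ depend only on $K$ and $\varepsilon$. "Large $d$" means $d\ge d_0(K,\varepsilon)$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|W\|_{2,\infty}=\max_j\|w_j\|$. For $J\subseteq[m]$, the vector $W_J$ consists of the blocks indexed by $J$. Norms $\|\cdot\|_p$ and inner products of functions on $\mathbb S$ refer to $\mu$.

## 4 Main Results

### 4.1 Optimization Analysis

For $c\in\mathbb R^n$, define

$$\mathcal J_c(W)=\sum_{i=1}^nc_i\nabla\Phi(W;x_i),\qquad N(c)=\|\mathcal J_c(W_1)\|,\qquad e(c)=\lambda^2\|c\|_2+\frac{d^{3\nu}\|c\|_1}{\sqrt{md}}.$$

Every gradient descent step has the form $\eta\mathcal J_c(W)$. The first theorem controls all such vectors at once.

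**Theorem 2 (Relative linearization).** *Let Assumption 1 hold, let $m\ge d^\varepsilon$, and let $d$ be large. With probability at least $1-d^{-K}$, the following hold for all $c\in\mathbb R^n$, all $W$ with $\|W-W_1\|_{2,\infty}\le r$, and all $J\subseteq[m]$:*

$$\|\mathcal J_c(W)-\mathcal J_c(W_1)\|\lesssim d^{-\nu}N(c)+e(c),\tag{4.1}$$

$$\|\mathcal J_c(W)_J\|\lesssim d^\nu\sqrt{\frac{|J|}m}\,\big(N(c)+e(c)\big)+\frac{d^{3\nu}\|c\|_1}{\sqrt{md}}.\tag{4.2}$$

For $\gamma\in(0,1]$, we say that the sample is *$\gamma$-separable at $W_1$* if some unit vector $W_*$ satisfies

$$y_i\langle\nabla\Phi(W_1;x_i),W_*\rangle\ge\gamma\quad\text{for all }i.$$

This is Assumption 4 of Lei et al. (2026) without its $(2,\infty)$ constraint. The vector $W_*$ may depend on the sample. We consider two regimes:

$$\eta\le d^{-10K-4}\quad\text{and}\quad m\ge d^\varepsilon\gamma^{-2};\tag{S}$$

$$\eta\le1\quad\text{and}\quad m\ge d^\varepsilon\max\{\gamma^{-2},\gamma^{-3}/d\}.\tag{C}$$

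The two width requirements coincide when $\gamma\ge1/d$.

**Theorem 3 (Optimization).** *Let Assumption 1 and either (S) or (C) hold, and let $d$ be large. With probability at least $1-d^{-K}$, if the sample is $\gamma$-separable at $W_1$, then for every $T$ with $\eta T\le n$,*

$$F_S(W_{T+1})\lesssim\frac{\log^9d}{\gamma^2(1+\eta T)},\qquad \|W_{T+1}-W_1\|^2\lesssim\frac{\log^9d}{\gamma^2}.$$

**Remark 4 (Idea).** Along the trajectory, the margin gives $N(c)\ge\gamma\|c\|_1$. A pointwise argument preserves this inequality by making the change at each example small compared with $\gamma$. In (4.1), the coefficient of $N(c)$ only has to be small compared with an inverse power of $\log d$. The admissible radius $r$ therefore does not shrink with $\gamma$. Relative conditions of this kind are used for nonlinear inverse problems (Hanke et al., 1995).

We do not show that every neuron stays within distance $r$. Instead, (4.2) shows that at most $\gamma^{-2}/d$ neurons leave. Each of them can lower $\|W\|^2$ by only $O(d)$, wherever it goes. Homogeneity ties the change of $\|W\|^2$ to the loss, as in Lyu and Li (2020), so the cumulative loss remains $\widetilde O(\gamma^{-2})$. A descent inequality then bounds the length of the path, in the spirit of Oymak and Soltanolkotabi (2019), and this closes the argument.

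### 4.2 Generalization Analysis

**Theorem 5 (Risk bound).** *Let Assumption 1 and either (S) or (C) hold, and let $d$ be large. With probability at least $1-d^{-K}$, if the sample is $\gamma$-separable at $W_1$, then for every $T$ with $\eta T\le n$,*

$$F(W_{T+1})\lesssim\frac{\log^9d}{\gamma^2(1+\eta T)}+\frac{\log^{12}d}{n\gamma^2}.$$

The classification error is at most $F/\log2$, so it obeys the same bound. Table 1 compares the result with earlier ones. Our logarithmic factors are larger than those of Lei et al. (2026), and we have not tried to optimize them.

| Work | Activation | Inputs | Width | Risk |
|---|---|---|---|---|
| Ji and Telgarsky (2020) | ReLU | arbitrary | $\gamma^{-8}$ | $1/(\sqrt n\gamma^2)$ |
| Taheri and Thrampoulidis (2024) | smooth | arbitrary | $\gamma^{-4}$ | $1/(n\gamma^2)$, in expectation |
| Lei et al. (2026) | ReLU | arbitrary | $\gamma^{-8}$ | $1/(n\gamma^2)$, averaged over iterates |
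| Theorem 5, regime (C) | ReLU | Assumption 1 | $d^\varepsilon\max\{\gamma^{-2},\gamma^{-3}/d\}$ | $1/(n\gamma^2)$, last iterate |
| Theorem 5, regime (S) | ReLU | Assumption 1 | $d^\varepsilon\gamma^{-2}$ | $1/(n\gamma^2)$, last iterate |

*Table 1: Guarantees for gradient descent without rescaling the initialization. Logarithmic factors are omitted.*

### 4.3 NTK Separability and Minimal Width

The margin can also be expressed without reference to the width. We say that $\rho$ has *NTK margin $\gamma$* if there is $v:\mathbb R^d\to\mathbb R^d$ such that, for $w\sim N(0,I_d)$,

$$\mathbb E\|v(w)\|^2\le1,\qquad y\,\mathbb E_w\big[v(w)^\top x\,\mathbb I[w^\top x\ge0]\big]\ge\gamma\quad\rho\text{-almost surely}.\tag{4.3}$$

Ji and Telgarsky (2020) impose the stronger condition $\sup_w\|v(w)\|\le1$.

**Corollary 6.** *Suppose that $\rho$ has NTK margin $\gamma$. Let Assumption 1 and either (S) or (C) hold, let $d$ be large, and take $T=\lfloor n/\eta\rfloor$. With probability at least $1-2d^{-K}$,*

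$$F(W_{T+1})\lesssim\frac{\log^{12}d}{n\gamma^2}.$$

**Example 7 (XOR and parities on the sphere).** Fix an even $s\ge2$. Condition $x\sim\mu$ on the event that its first $s$ coordinates have absolute value at least $d^{-1/2}$, and let $y$ be the sign of their product. The density is bounded by a constant, and the NTK margin is at least $c_sd^{-s/2}$ (Section 5.5).

For $n$ polynomial in $d$ and small steps, width $O(d^{s+\varepsilon})$ therefore gives risk $\widetilde O(d^s/n)$. An eighth-power requirement would be $d^{4s}$. For XOR, where $s=2$, width $O(d^{2+\varepsilon})$ suffices at every step size $\eta\le1$.

**Theorem 8 (Necessary width).** *For every even $s\ge2$, there are $c_s,C_s>0$ with the following property. For all sufficiently large $d$, some distribution has input density at most $C_s$ and NTK margin $\gamma=c_sd^{-s/2}$, while every network $\sum_{j\le m}b_j\sigma(w_j^\top x)$ with $m\le c_sd^{s-1}/\log d$ has classification error at least $1/3$.*

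The threshold is of order $\gamma^{-2}/(d\log d)\asymp\gamma^{-2+2/s}/\log d$. Since $s$ is arbitrary, no smaller exponent can replace $2$ in (S) for all $K$ and $\varepsilon$. The next result shows that some condition on the inputs is needed.

**Proposition 9.** *For every even $k\ge2$ and every $d\ge2$, some distribution on a great circle satisfies (4.3) with $\gamma=1/(\pi k)$ and $\sup_w\|v(w)\|\le1$, and has the following property. If $\eta\le1$ and $m+\eta T\le k^4/16$, then $F(W_{T+1})\ge\ell(1)$ with probability at least $1/2$.*

Taking $k=d$ and $m=n=\eta T=d^3$ shows that Corollary 6 is false without the density bound.

## 5 Proofs

Fix an even integer $p\ge2K/\nu$ and set $s_0=(2K+1)p$. Theorems 2, 3 and 5 hold on the intersection of two events. The event $\mathcal E_1$ concerns the sample, and $\mathcal E_2$ concerns the initialization.

### 5.1 Proofs on the Sample

Let $\mathcal C$ be the class of all mixtures, under probability measures, of the *units*

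$$x\mapsto(u^\top x)\,\mathbb I[\theta^\top x\ge0],\qquad \|u\|\le1,\quad\theta\in\mathbb R^d.$$

This class is convex and symmetric, and its members are bounded by one. We approximate its members by sampling units, following Maurey (Pisier, 1981). As in Daniely (2020), a unit typically has size $d^{-1/2}$. This compensates for the $O(d)$ parameters needed to describe it.

**Lemma 10.** *There are $t_0\asymp\sqrt{\lambda/d}$ and an event $\mathcal E_1$ of probability at least $1-d^{-K}/2$ on which the following hold.*

*(a) For $\|u\|\le1$ and $I\subseteq[n]$ with $|I|\le2d$,*
$$\sum_{i\in I}(u^\top x_i)^2\lesssim\lambda,\qquad\sum_{i=1}^n(|u^\top x_i|-t_0)_+^2\lesssim\lambda.$$

*(b) For each $\theta\in\mathbb S$, fewer than $2d$ indices satisfy $|\theta^\top x_i|\le d^{-4K-2}$.*

*(c) For $f\in\mathcal C$, $a\in\mathbb R$, $t\in(0,1]$, and $(P,P')$ equal to $(\rho,\rho_S)$ or $(\rho_S,\rho)$,*
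$$P\big(yf(x)<a\big)\le2P'\big(yf(x)<a+t\big)+\frac{C\lambda^3}{nt^2}.$$

**Proof.** (a) For a unit vector $u$, the even moments of $\sqrt d\,u^\top x$ under $\mu$ are at most those of a standard Gaussian. Hence $\mathbb E_\rho\exp(d(u^\top x)^2/4)\le2d^K$. For fixed $u$ and $I$, the first sum therefore exceeds $b$ with probability at most $(2d^K)^{2d}e^{-db/4}$.

Take a union bound over at most $(n+1)^{2d}$ sets $I$ and a $1/2$-net of size $5^d$. With probability at least $1-e^{-d}$, the first sum is at most $C_1\lambda$ for all $u$ and $I$. Choose $t_0^2=C_2\lambda/d$ with $C_2\ge C_1$. Then fewer than $d$ indices satisfy $|u^\top x_i|>t_0$, and the second inequality follows. By increasing $C_2$, we also ensure that

$$\mathbb E_\rho(|u^\top x|-t_0)_+^2\le2d^Ke^{-dt_0^2/4}\le1/n.\tag{5.1}$$

(b) Put $\zeta=d^{-4K-2}$. For fixed $\theta$, we have $\rho(|\theta^\top x|\le2\zeta)\le2\zeta d^{K+1/2}$. A union bound over a $\zeta$-net and over sets of $2d$ indices bounds the failure probability by

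$$(3/\zeta)^d\,(2n\zeta d^{K+1/2})^{2d}\le(12/d)^d.$$

(c) A *clipped unit* is a unit whose factor $u^\top x$ is clipped to $[-t_0,t_0]$. Consider the sets $\{y\tilde f(x)<a\}$, where $\tilde f$ is an average of $k$ clipped units, with $\tilde f=0$ if $k=0$. On $2n$ points there are at most $(Cn)^{2kd}$ patterns of gates and clippings. Within each pattern, $\tilde f$ is affine in the vectors $u$. The growth function $\Gamma_k$ of these sets on $2n$ points is thus at most $(Cn)^{3kd+1}$.

The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability at least $1-\delta$,

$$P(E)\le2P'(E)+\frac{C\log(8\Gamma_k/\delta)}{n}$$

for all such sets $E$ and both orders of $(P,P')$. We apply this for every $k\ge0$ with $\delta=2^{-k}d^{-K-1}$. The additive term is then at most $C(kd+1)\lambda/n$.

Given $f\in\mathcal C$, let $f'$ be the corresponding mixture of clipped units. By Jensen's inequality, (a) and (5.1), the mean of $(f-f')^2$ is at most $C\lambda/n$ under both $\rho$ and $\rho_S$. If $t\ge4t_0$, take $k=0$. Otherwise, sample $k=\lceil Ct_0^2\lambda/t^2\rceil$ clipped units from the mixture. By Hoeffding's inequality and averaging, some outcome $\tilde f$ satisfies

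$$(\rho+\rho_S)\big(|\tilde f-f'|>t/4\big)\le1/n.$$

In both cases $kd\lesssim\lambda^2/t^2$, and $|f-\tilde f|\le t/2$ outside a set of mass at most $C\lambda/(nt^2)$ under each measure. Applying the relative inequality to $\{y\tilde f<a+t/2\}$ proves (c). ∎

**Lemma 11.** *On $\mathcal E_1$, for all $b>0$, $f\in b\,\mathcal C$ and $c\in\mathbb R^n$,*

$$\Big|\sum_ic_if(x_i)\Big|\lesssim b\lambda^2\|c\|_2+d^\nu\|f\|_p\|c\|_1.$$

**Proof.** By scaling, assume $b=1$. Put $t_*=2d^\nu\|f\|_p$. For $t>t_*$, Markov's inequality gives

$$\rho(|f|>t/2)\le d^{K-\nu p}\le1/n.$$

Lemma 10(c), applied to $f$ and $-f$, shows that at most $C\lambda^3/t^2$ indices satisfy $|f(x_i)|>t$. Among the values $|f(x_i)|$ that exceed $t_*$, the $k$th largest therefore has square at most $C\lambda^3/k$. Their squares sum to at most $C\lambda^4$. Apply the Cauchy–Schwarz inequality to these indices and bound the other values by $t_*$. ∎

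### 5.2 Proofs on Relative Linearization

We first recall some facts about spherical harmonics (Dai and Xu, 2013). Let $\mathcal H_l$ be the space of harmonics of degree $l$, and $\Pi_l$ the orthogonal projection onto it. Its dimension satisfies $D_l\asymp d^l$ for $l\le s_0$. An orthonormal basis $Y=(Y_b)_b$ satisfies $\|Y(\theta)\|^2=D_l$ for every $\theta$. Hypercontractivity (Beckner, 1992) states that

$$\|h\|_q\le(q-1)^{l/2}\|h\|_2\qquad(h\in\mathcal H_l,\ q\ge2).\tag{5.2}$$

For a Lipschitz function $h$ on $\mathbb S$, let $\mathcal Dh$ be the gradient of $w\mapsto\|w\|h(w/\|w\|)$. This vector field depends only on the direction of $w$. Integration by parts gives, for Lipschitz $G$ and $h\in\mathcal H_l$,

$$\langle\mathcal DG,\mathcal Dh\rangle=\Lambda_l\langle G,h\rangle,\qquad\Lambda_l=1+l(l+d-2).$$

Thus the spaces $V_l=\mathcal D\mathcal H_l$ are orthogonal. We write $V_{\le s}$ for their sum over $l\le s$, and $g^{(l)}$ and $g^{\le s}$ for the corresponding projections of a field $g$.

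The Funk–Hecke formula provides numbers $\kappa_l$ such that $\int\sigma(\theta^\top x)h(x)\,d\mu(x)=\kappa_lh(\theta)$ for $h\in\mathcal H_l$. Put $\phi_x(w)=x\,\mathbb I[w^\top x\ge0]$. For $h\in\mathcal H_l$ and $w\ne0$, we obtain

$$\langle\phi_x,\mathcal Dh\rangle=\kappa_l\Lambda_lh(x),\qquad\int\phi_x(w)h(x)\,d\mu(x)=\kappa_l\mathcal Dh(w).\tag{5.3}$$

The first identity uses $\phi_x=\mathcal D[\sigma(\langle\cdot,x\rangle)]$. The second follows by differentiating the homogeneous extension of the Funk–Hecke formula.

The first identity gives $\phi_x^{(l)}=\kappa_l\sum_bY_b(x)\mathcal DY_b$. Bessel's inequality and the second identity then yield

$$\kappa_l^2\Lambda_lD_l\le1,\qquad\Pi_l\big[x\mapsto u^\top\phi_x(w)\big]=\big[x\mapsto u^\top\phi_x^{(l)}(w)\big].\tag{5.4}$$

Define

$$g_c=\sum_ic_i\phi_{x_i},\qquad B_j=\{w:\|w-w_{1,j}\|\le r\}.$$

The $j$th block of $\mathcal J_c(W)$ is $a_jg_c(w_j)$. For nonempty $J\subseteq[M]$, let $s_J$ be the smallest integer $s\ge1$ with $|J|\le d^{s+\nu}$, and put $s_*=s_{[M]}$. Then

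$$s_J\le s_*\le K,\qquad d^{s_J-1}\le|J|,\qquad d^{s_*-1+\nu}\le M.$$

The next lemma controls low-degree fields on every subset of neurons. Bounds of this type for submatrices of random matrices appear in Adamczak et al. (2010). We give a direct proof using the perceptron as a compression scheme.

**Lemma 12.** *There is an event $\mathcal E_2$ of probability at least $1-d^{-K}/2$ on which the following hold for every choice of $w_j\in B_j$, $j\le M$.*

*(a) We have $d/4\le\|w_{1,j}\|^2\le2d$. The directions of distinct $w_j$ have inner products at most $d^{-1/3}$ in absolute value.*

*(b) For $l\le s_0$, $g\in V_l$ and $J\subseteq[M]$,*
$$\sum_{j\in J}\Big(\|g(w_j)\|^2+r^{-2}\|g(w_j)-g(w_{1,j})\|^2\Big)\lesssim d^{2\nu}(|J|+d^{l-1})\|g\|_2^2.$$

*(c) For $g\in V_{\le s_*}$,*
$$\tfrac12\|g\|_2^2\le\frac1M\sum_{j\le M}\|g(w_{1,j})\|^2\le2\|g\|_2^2.$$

**Proof.** Let $\theta_j$ and $\theta_j'$ be the directions of $w_{1,j}$ and $w_j$. By concentration, the norm bounds in (a) and $|\theta_j^\top\theta_{j'}|\le d^{-2/5}$ for $j\ne j'$ hold except with superpolynomially small probability. They imply

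$$\|\theta_j'-\theta_j\|\le\delta:=4r/\sqrt d,$$

and (a) follows.

For (b), we first prove the scalar bound

$$\sum_{j\in J}h(\theta_j)^2\lesssim d^{2\nu}(|J|+d^l)\|h\|_2^2\qquad(h\in\mathcal H_l,\ J\subseteq[M]).\tag{5.5}$$

Fix a sequence of $k$ indices with signs, and let $z$ be the signed sum of the corresponding vectors $Y(\theta_j)$. Condition on these vectors and suppose $z\ne0$. By (5.2) with a large constant $q$, each index outside the sequence independently satisfies

$$|z^\top Y(\theta_j)|\ge d^\nu\|z\|/3$$

with probability at most $d^{-4K}$. The probability that some sequence, of any length $k\ge1$, has at least $k$ such outside indices is at most

$$\sum_{k\ge1}(2M)^k(Md^{-4K})^k\le d^{-2K}.$$

We exclude this event for each $l\le s_0$.

Now let $\|h\|_2=1$ and $t\ge d^\nu$, and suppose that $I=\{j:|h(\theta_j)|\ge t\}$ is nonempty. Put $Z_j=\operatorname{sign}(h(\theta_j))Y(\theta_j)$. Starting from $z=0$, add $Z_j$ to $z$ whenever some $j\in I$ has $z^\top Z_j\le D_l$. After $k$ additions,

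$$kt\le\|z\|\le\sqrt{3kD_l}.$$

The procedure therefore stops with $k\le3D_l/t^2$ and $\|z\|\le3D_l/t$. At that point, $|z^\top Y(\theta_j)|>D_l\ge t\|z\|/3$ for every $j\in I$. Hence $|I|\le2k\le6D_l/t^2$. The $i$th largest value of $h(\theta_j)^2$ is thus at most $\max\{d^{2\nu},6D_l/i\}$, and summation proves (5.5).

Part (b) is immediate for $l=0$, where $g(\theta)$ is a multiple of $\theta$. Let $l\ge1$ and $g=\mathcal Dh$ with $\|h\|_2=1$, so that $\|g\|_2^2\asymp d$. If $H$ is the homogeneous harmonic polynomial extending $h$, then

$$g(\theta)=\nabla H(\theta)-(l-1)H(\theta)\theta.\tag{5.6}$$

The entries of $\nabla^aH$ are harmonics of degree $l-a$. Iterating the identity $\|\nabla H\|_2^2=l(2l+d-2)\|H\|_2^2$ gives $\|\nabla^aH\|_2^2\lesssim d^a$. Put $\Theta=d^{2\nu}(|J|+d^{l-1})$. Applying (5.5) entrywise, we get

$$\sum_{j\in J}H(\theta_j)^2\lesssim d\Theta,\qquad\sum_{j\in J}\|\nabla^aH(\theta_j)\|^2\lesssim d^a\Theta\quad(a\ge1).$$

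In particular, $\sum_{j\in J}\|g(\theta_j)\|^2\lesssim d\Theta$. Taylor's formula gives

$$\|g(\theta_j')-g(\theta_j)\|\lesssim\delta|H(\theta_j)|+\sum_{a=1}^l\delta^a\big(\|\nabla^{a+1}H(\theta_j)\|+\|\nabla^aH(\theta_j)\|\big).$$

Since $\delta^2d=16r^2$, the squares of these differences sum to at most $Cr^2d\Theta$. This proves (b).

Finally, (5.6) and $\|Y(\theta)\|^2=D_l$ give $\|g(\theta)\|^2\lesssim d^{s_*-1}\|g\|_2^2$ on $V_{\le s_*}$. We use the following form of the matrix Chernoff inequality (Tropp, 2012). An average of $M$ independent positive semidefinite $D\times D$ matrices, each with mean $I$ and norm at most $R$, has spectrum in $[1/2,2]$ except with probability $2De^{-M/(8R)}$. For the quadratic forms $g\mapsto\|g(\theta_j)\|^2$, we have $D\lesssim d^K$ and $M/R\gtrsim d^\nu$. This proves (c). ∎

The next lemma says that the high-degree parts of different units behave almost independently. Its moment expansion follows the approach of Taqqu (1977) to weakly correlated Gaussian variables.

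**Lemma 13.** *Let $(\theta_j)_{j\in J}$ be at most $d^K$ unit vectors whose pairwise inner products are at most $d^{-1/3}$ in absolute value. Let*

$$f(x)=\sum_{j\in J}u_j^\top\phi_x(\theta_j),\qquad\sum_j\|u_j\|^2\le1.$$

*Then some polynomial $P$ of degree at most $s_0$ satisfies $\|f-P\|_p\lesssim d^{-1/2}$.*

**Proof.** Let $h_l$ be the orthonormal Hermite polynomials. Remove the components of degree less than $s_0$ from $\mathbb I[\cdot\ge0]$, and call the remainder $\psi=\sum_{l\ge s_0}\psi_lh_l$. Then $\sum_l\psi_l^2\le1$, and $\psi$ has finite Gaussian moments of every order. For $\xi\sim N(0,I_d)$, put

$$X_j=(u_j^\top\xi)\,\psi(\theta_j^\top\xi).$$

Expand $\mathbb E(\sum_jX_j)^p$ over tuples $(j_1,\dots,j_p)$. By Hölder's inequality, each term is at most $C\prod_a\|u_{j_a}\|$ in absolute value. The tuples in which no index occurs exactly once contribute $O(1)$ in total, because $\sum_j\|u_j\|^b\le1$ for $b\ge2$.

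Suppose that an index, say $j_1$, occurs exactly once. Let $\beta$ be the norm of the projection of $\theta_{j_1}$ onto the span of the other directions in the tuple. Near orthogonality gives $\beta\lesssim d^{-1/3}$. Write

$$\theta_{j_1}^\top\xi=\sqrt{1-\beta^2}\,Z+\beta Z',$$

where $Z$ is a coordinate of $\xi$ orthogonal to that span and $Z'$ is a coordinate within it.

The term equals $\mathbb E[\psi(\theta_{j_1}^\top\xi)\,\Xi]$, where $\Xi$ is the product of the remaining factors. With the coordinates orthogonal to $Z$ fixed, $\Xi$ is a polynomial of degree at most $p$ in $Z$. Its $L^2$ norm is at most $C\prod_a\|u_{j_a}\|$. In the addition formula

$$h_l\big(\sqrt{1-\beta^2}Z+\beta Z'\big)=\sum_{b=0}^l\binom lb^{1/2}(1-\beta^2)^{b/2}\beta^{l-b}h_b(Z)h_{l-b}(Z'),$$

only the terms with $b\le p$ can correlate with $\Xi$. The corresponding part of $\psi(\theta_{j_1}^\top\xi)$ has squared norm at most

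$$\sum_{l\ge s_0}\psi_l^2\,2^l\beta^{2(l-p)}\lesssim\beta^{2(s_0-p)}.$$

The term is therefore at most $Cd^{-2Kp/3}\prod_a\|u_{j_a}\|$ in absolute value. Since $(\sum_j\|u_j\|)^p\le d^{Kp/2}$, these tuples also contribute $O(1)$.

We have shown that $\mathbb E|f(\xi)-P_0(\xi)|^p\lesssim1$ for a polynomial $P_0$ of degree at most $s_0$. Write $\xi=Rx$ with $R=\|\xi\|$, so that $f(\xi)=Rf(x)$. Conditioning on $x$ and using Jensen's inequality proves the lemma with $P(x)=\mathbb E_RP_0(Rx)/\mathbb ER$, since $\mathbb ER\asymp\sqrt d$. ∎

**Lemma 14.** *Assume $\mathcal E_1\cap\mathcal E_2$. Let $J\subseteq[M]$ be nonempty, $s=s_J$ and $w_j\in B_j$. Suppose that $\Gamma\ge1$ satisfies*

$$\sum_{j\in J}\|g(w_j)\|^2\le\Gamma^2|J|\,\|g\|_2^2\qquad(g\in V_{\le s}).$$

*Then, for every $c\in\mathbb R^n$,*

$$\Big(\sum_{j\in J}\|g_c(w_j)-g_c^{\le s}(w_j)\|^2\Big)^{1/2}\lesssim\Gamma\sqrt{|J|}\,\lambda^2\|c\|_2+d^{3\nu-1/2}\|c\|_1.$$

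**Proof.** Take vectors $u_j$ with $\sum_{j\in J}\|u_j\|^2\le1$, and put

$$f(x)=\sum_{j\in J}u_j^\top\phi_x(w_j),\qquad f^>=f-\Pi_{\le s}f.$$

By (5.4), the left side of the claim is the supremum of $\sum_ic_if^>(x_i)$ over such vectors. We will apply Lemma 11 to $f^>$.

First, $f\in\sqrt{|J|}\,\mathcal C$. Let $v\in V_{\le s}$ represent the functional $g\mapsto\sum_ju_j^\top g(w_j)$ on $V_{\le s}$. Then $\|v\|_1\le\|v\|_2\le\Gamma\sqrt{|J|}$. By (5.4), $\Pi_{\le s}f(x)=\langle v,\phi_x\rangle$, and this function belongs to $\|v\|_1\mathcal C$. Thus $f^>\in2\Gamma\sqrt{|J|}\,\mathcal C$.

Next, for $s<l\le s_0$, equations (5.3) and (5.4) and Lemma 12(b) give

$$\|\Pi_lf\|_2=|\kappa_l|\sup_{h\in\mathcal H_l,\,\|h\|_2=1}\sum_ju_j^\top\mathcal Dh(w_j)\lesssim d^\nu\Big(\frac{|J|+d^{l-1}}{d^l}\Big)^{1/2}\lesssim d^{2\nu-1/2}.$$

Let $P$ be the polynomial of Lemma 13, which applies by Lemma 12(a). Then

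$$f^>=(f-P)-\Pi_{\le s_0}(f-P)+\sum_{s<l\le s_0}\Pi_lf.$$

By (5.2), $\|f^>\|_p\lesssim d^{2\nu-1/2}$. Lemma 11 completes the proof. ∎

**Proof of Theorem 2.** We treat the two halves of the network separately. Each has the initial weights $(w_{1,j})_{j\le M}$. Since $rd^\nu=d^{-\nu}$, Lemma 12(b) gives

$$\Big(\frac1M\sum_{j\le M}\|g(w_j)-g(w_{1,j})\|^2\Big)^{1/2}\lesssim d^{-\nu}\|g\|_2\qquad(g\in V_{\le s_*}).\tag{5.7}$$

Together with Lemma 12(c), this allows $\Gamma=2$ in Lemma 14 for $J=[M]$. Hence, for all $w_j\in B_j$,

$$\Big(\frac1M\sum_{j\le M}\|g_c(w_j)-g_c^{\le s_*}(w_j)\|^2\Big)^{1/2}\lesssim e(c).\tag{5.8}$$

Applying (5.8) at the initial weights and using Lemma 12(c), we obtain

$$\|g_c^{\le s_*}\|_2\lesssim N(c)+e(c).\tag{5.9}$$

Now (4.1) follows from (5.7) with $g=g_c^{\le s_*}$, from (5.8) at both $W$ and $W_1$, and from (5.9).

For a general nonempty $J\subseteq[M]$, Lemma 12(b) allows $\Gamma=Cd^\nu$. Lemma 14 and the triangle inequality give

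$$\Big(\sum_{j\in J}\|g_c(w_j)\|^2\Big)^{1/2}\lesssim d^\nu\sqrt{|J|}\,\big(\|g_c^{\le s_J}\|_2+\lambda^2\|c\|_2\big)+d^{3\nu-1/2}\|c\|_1.$$

Since $s_J\le s_*$, we may apply (5.9). Dividing by $\sqrt m$ proves (4.2). ∎

### 5.3 Proofs on Optimization

**Proof of Theorem 3.** Assume $\mathcal E_1\cap\mathcal E_2$ and separability. Define

$$z_{t,i}=y_i\Phi(W_t;x_i),\qquad q_{t,i}=(1+e^{z_{t,i}})^{-1},\qquad c_{t,i}=y_iq_{t,i}/n.$$

Write $g_t=g_{c_t}$ and $G_t(w)=\sum_ic_{t,i}\sigma(w^\top x_i)=w^\top g_t(w)$. The update is

$$w_{t+1,j}=w_{t,j}+\eta a_jg_t(w_{t,j}).$$

Set

$$F_t=F_S(W_t),\quad Q_t=\|c_t\|_1,\quad N_t=N(c_t),\quad E_t=\lambda^2\sqrt{Q_t/n}.$$

We have $\|g_t(w)\|\le Q_t\le1$ and $\|c_t\|_2^2\le Q_t/n$. Separability and $\sqrt m\ge d^{8\nu}/\gamma$ give

$$\gamma Q_t\le N_t\le Q_t,\qquad e(c_t)\le E_t+d^{-5\nu}N_t.$$

Let $O_{t,j}=\max_{w,w'\in B_j}\|g_t(w)-g_t(w')\|$. In (4.1), the weights can be chosen separately for each neuron. Therefore

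$$\Big(\frac1m\sum_jO_{t,j}^2\Big)^{1/2}\lesssim d^{-\nu}N_t+E_t.\tag{5.10}$$

For a horizon $T$ with $\eta T\le n$, define

$$A=\eta\sum_{t\le T}Q_t,\quad L=\eta\sum_{t\le T}(N_t+E_t),\quad\Sigma=\eta\sum_{t\le T}F_t,\quad R=\max_{t\le T+1}\|W_t-W_1\|.$$

Then $A\le L/\gamma$. The Cauchy–Schwarz inequality gives $\eta\sum_{t\le T}E_t\le\lambda^2\sqrt A$.

We assume for now that $L\le d^\nu/\gamma$, and remove this assumption in Step 5.

*Step 1: Few neurons leave their balls.* Let $J$ be the set of neurons that leave $B_j$ by time $T+1$. Let $\widetilde W_t$ agree with $W_t$ on neurons that have not left by time $t$, and with $W_1$ on the others. Every $j\in J$ satisfies

$$r\le\eta\sum_{t\le T}\|a_jg_t(\tilde w_{t,j})\|.$$

Minkowski's inequality and (4.2) yield

$$r\sqrt{|J|}\le\eta\sum_{t\le T}\|\mathcal J_{c_t}(\widetilde W_t)_J\|\lesssim\frac{d^\nu L}{\sqrt m}\sqrt{|J|}+\frac{d^{3\nu}A}{\sqrt{md}}.$$

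Since $d^\nu L/\sqrt m\le d^{-6\nu}=o(r)$, the first term can be absorbed into the left side.

Call a neuron *bad* if it or its partner belongs to $J$, and *good* otherwise. The number $k$ of bad neurons satisfies

$$\sqrt{kd}\lesssim\frac{d^{6\nu}}{\gamma^2\sqrt m}\le\frac{d^{-2\nu}}\gamma.\tag{5.11}$$

In particular, $\sqrt{k/m}\lesssim d^{-10\nu}$.

*Step 2: The good neurons retain the gradient.* By (4.2) and (5.11), the bad blocks of $\mathcal J_{c_t}(W_1)$ have norm at most $Cd^{-\nu}(N_t+E_t)$. By (5.10), the good blocks of $\mathcal J_{c_t}(W_t)$ then have norm at least $N_t/2-CE_t$. Thus

$$\frac1m\sum_{j\text{ good}}\|g_t(w_{t,j})\|^2\ge\frac{N_t^2}8-CE_t^2.\tag{5.12}$$

*Step 3: Approximate descent.* We construct numbers $\widetilde F_t\ge0$ with $|\widetilde F_t-F_t|\le n^{-2}$ and

$$\widetilde F_{t+1}\le\widetilde F_t-\frac\eta{64}N_t^2+C\eta E_t^2+\eta n^{-2}\qquad(t\le T).\tag{5.13}$$

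Fix $t$, and abbreviate $w_j=w_{t,j}$ and $w_j^+=w_{t+1,j}$. Let $o_j$ be the maximum of $\|g_t(w)-g_t(w_j)\|$ on the segment from $w_j$ to $w_j^+$. Integration along this segment gives

$$a_j\big(G_t(w_j^+)-G_t(w_j)\big)\ge\frac\eta m\big(\|g_t(w_j)\|^2-\|g_t(w_j)\|o_j\big)\ge\frac\eta{2m}\big(\|g_t(w_j)\|^2-o_j^2\big).\tag{5.14}$$

For good neurons, $o_j\le O_{t,j}$.

In regime (C), take $\widetilde F_t=F_t$. Since $\ell''\le1/4$, the map $\Phi(\cdot;x)$ is $1$-Lipschitz and $\eta\le1$, inequality (5.14) implies

$$F_{t+1}\le F_t-\frac\eta{4m}\sum_j\|g_t(w_j)\|^2+\frac\eta{2m}\sum_jo_j^2.$$

Lemma 10(a) gives $\sup_w\|g_t(w)\|\lesssim t_0Q_t+E_t$. By (5.11) and (C),

$$\sqrt{\frac k{md}}\lesssim\frac{d^{6\nu}}{\gamma^2md}\le d^{-10\nu}\gamma.$$

Hence $m^{-1}\sum_{j\text{ bad}}o_j^2\lesssim d^{-2\nu}N_t^2+E_t^2$. Combining this with (5.10) and (5.12) proves (5.13).

In regime (S), a bad neuron near the origin may change many gates in one step. We damp such neurons in the analysis. Put

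$$\chi(w)=\min\{1,\eta^{-1/4}\|w\|\},\qquad\widetilde\Phi(W;x)=\sum_ja_j\chi(w_j)\sigma(w_j^\top x),$$

and let $\widetilde F_t$ be the empirical risk of $\widetilde\Phi(W_t;\cdot)$. Then

$$|\widetilde\Phi-\Phi|\le\sqrt m\,\eta^{1/4}\le d^{-1}n^{-2}.$$

The map $w\mapsto\chi(w)\sigma(w^\top x)$ is $2$-Lipschitz, so $\widetilde\Phi$ changes by at most $2\eta$ in one step. Smoothness of $\ell$ gives

$$\widetilde F_{t+1}\le\widetilde F_t-\sum_j(\alpha_j+\beta_j)+C\sqrt m\,\eta^{5/4},$$

where

$$\alpha_j=\chi(w_j^+)\,a_j\big(G_t(w_j^+)-G_t(w_j)\big),\qquad\beta_j=a_jG_t(w_j)\big(\chi(w_j^+)-\chi(w_j)\big).$$

To bound $\beta_j$, note that

$$\|w_j^+\|^2-\|w_j\|^2=2\eta a_jG_t(w_j)+\eta^2\|g_t(w_j)\|^2/m.$$

Since $\chi$ increases with the norm, $\beta_j$ can be negative only if $-\eta/(2m)\le a_jG_t(w_j)<0$. Also $|\chi(w_j^+)-\chi(w_j)|\le\eta^{3/4}$. Hence $\sum_j\beta_j\ge-\eta^{7/4}$.

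For $\alpha_j$, there are three cases.

- If $j$ is good, then $\chi(w_j^+)=1$ and we use (5.14).
- If $j$ is bad and $\|w_j\|<\sqrt\eta$, then $\chi(w_j^+)\le2\eta^{1/4}$. Thus $\alpha_j\ge-2\eta^{5/4}/m$.
- If $j$ is bad and $\|w_j\|\ge\sqrt\eta$, gate $i$ can change along the segment only if $|w_j^\top x_i|/\|w_j\|\le\sqrt\eta$. By Lemma 10(b), there are fewer than $2d$ such indices. Lemma 10(a) gives $o_j\lesssim\sqrt\lambda\,\|c_t\|_2\le E_t$, so $\alpha_j\ge-C\eta E_t^2/m$ by (5.14).

Summing these bounds and applying (5.10) and (5.12) proves (5.13).

*Step 4: Cumulative loss and distance.* For $q=(1+e^z)^{-1}$, the quantity $\ell(z)+qz$ equals the binary entropy of $q$. It is therefore at most $q\log(e/q)\le q\log n+1/n$. By homogeneity,

$$\|W_{t+1}\|^2-\|W_t\|^2=\frac{2\eta}n\sum_iq_{t,i}z_{t,i}+\eta^2\|\mathcal J_{c_t}(W_t)\|^2.\tag{5.15}$$

The last term is at most $\eta Q_t$. Thus, for every $T'\le T$,

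$$2\eta\sum_{t\le T'}F_t+\|W_{T'+1}\|^2-\|W_1\|^2\le C(1+\lambda A).\tag{5.16}$$

We next bound the change of the squared norm from below. Put $\Delta_{t,j}=w_{t,j}-w_{1,j}$. For a bad neuron, we use

$$\|w_{t,j}\|^2-\|w_{1,j}\|^2\ge\tfrac12\|\Delta_{t,j}\|^2-2\|w_{1,j}\|^2\ge\tfrac12\|\Delta_{t,j}\|^2-4d.$$

For a good neuron, the change equals $\|\Delta_{t,j}\|^2+2w_{1,j}^\top\Delta_{t,j}$. To control the cross term, observe that

$$w_{1,j}^\top\big(g_t(w_{t,j})-g_t(w_{1,j})\big)=G_t(w_{t,j})-G_t(w_{1,j})-\Delta_{t,j}^\top g_t(w_{t,j}).$$

By integration along a segment in $B_j$, the right side is at most $\|\Delta_{t,j}\|O_{t,j}$ in absolute value. Moreover, partners cancel, so

$$\sum_{j\text{ good}}a_jw_{1,j}^\top g_t(w_{1,j})=0.$$

Summing the updates and using (5.10), we find

$$\Big|\sum_{j\text{ good}}w_{1,j}^\top\Delta_{T'+1,j}\Big|\le\frac\eta{\sqrt m}\sum_{t\le T}\sum_{j\text{ good}}\|\Delta_{t,j}\|O_{t,j}\lesssim R\big(d^{-\nu}L+\lambda^2\sqrt A\big).$$

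Substitution into (5.16) gives

$$2\eta\sum_{t\le T'}F_t+\tfrac12\|W_{T'+1}-W_1\|^2\lesssim1+\lambda A+kd+R\big(d^{-\nu}L+\lambda^2\sqrt A\big).$$

Apply this at $T'=T$ and at a time that attains $R$. Young's inequality and (5.11) yield

$$\Sigma+R^2\lesssim\gamma^{-2}+d^{-2\nu}L^2+\lambda^4A.\tag{5.17}$$

*Step 5: Path length.* Put $b_t=1+\eta t\le2n$. Multiply (5.13) by $b_t$ and sum over $t\le T$. Since $b_t-b_{t-1}=\eta$ and $\eta\sum_tb_tE_t^2\le2\lambda^4A$, summation by parts gives

$$b_TF_{T+1}+\eta\sum_{t\le T}b_t(N_t+E_t)^2\lesssim1+\Sigma+\lambda^4A.\tag{5.18}$$

Also $\eta\sum_{t\le T}b_t^{-1}\lesssim\lambda$. The Cauchy–Schwarz inequality, (5.17), (5.18) and $A\le L/\gamma$ imply

$$L^2\lesssim\lambda\big(\gamma^{-2}+d^{-2\nu}L^2+\lambda^4L/\gamma\big).$$

For large $d$, it follows that $L\lesssim\lambda^5/\gamma$ and $A\lesssim\lambda^5/\gamma^2$. Equations (5.17) and (5.18) now give both conclusions of the theorem.

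It remains to justify $L\le d^\nu/\gamma$. This holds at $T=0$. Whenever it holds, we have just improved it to $L\le d^\nu/(2\gamma)$. One further step increases $L$ by at most $1+\lambda^2\le d^\nu/(2\gamma)$. Induction on $T$ completes the proof. ∎

### 5.4 Proofs on Generalization

**Proof of Theorem 5.** Fix any $W$, and put $b=\max\{1,\|W-W_1\|\}$ and $\Delta_j=w_j-w_{1,j}$. Since $\Phi(W_1;\cdot)=0$,

$$\Phi(W;x)=\sum_ja_j\int_0^1(\Delta_j^\top x)\,\mathbb I[(w_{1,j}+s\Delta_j)^\top x\ge0]\,ds.$$

As $\sum_j|a_j|\|\Delta_j\|\le b$, we have $\Phi(W;\cdot)\in b\,\mathcal C$. Write $z=y\Phi(W;x)$, so that $|z|\le b$. Lemma 10(c) gives

$$\rho(z<a)\le\begin{cases}2\rho_S(z<a+1)+C\lambda^3b^2/n,&a\ge-2,\\ 2\rho_S(z<a/2)+C\lambda^3b^2/(na^2),&a<-2.\end{cases}$$

For $a<-b$, the left side is zero. Integrate these bounds in the identity

$$F(W)=\int_{\mathbb R}\frac{\rho(z<a)}{1+e^a}\,da.$$

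The first empirical term contributes at most $2eF_S(W)$, because $\ell(z-1)\le e\,\ell(z)$. The second contributes at most $4\int_{-\infty}^{-1}\rho_S(z<a)\,da\le8F_S(W)$. Hence, on $\mathcal E_1$ and simultaneously for all $W$,

$$F(W)\lesssim F_S(W)+\frac{\lambda^3(1+\|W-W_1\|^2)}n.$$

The result follows from Theorem 3. ∎

### 5.5 Proofs on NTK Separability and Minimal Width

**Proof of Corollary 6.** Let $v'=v\,\mathbb I[\|v\|\le4/\gamma]$. Then $\mathbb E\|v-v'\|\le\gamma/4$. Condition on the sample. By Bernstein's inequality, except with probability $(n+1)\exp(-M\gamma^2/C)\le d^{-K}$,

$$\frac1M\sum_{j\le M}\|v'(w_{1,j})\|^2\le2,\qquad\frac{y_i}M\sum_{j\le M}v'(w_{1,j})^\top\phi_{x_i}(w_{1,j})\ge\frac\gamma2\quad(i\le n).$$

After normalization, the vector with blocks $a_jv'(w_{1,j})$ shows that the sample is $(\gamma/3)$-separable at $W_1$. Apply Theorem 5 with $\gamma/3$ and $\varepsilon/2$. ∎

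For the remaining results, we compute the margin of a harmonic. Let $s\ge2$ be even and $h\in\mathcal H_s$. By (5.3), the field

$$v_h=\frac{\mathcal Dh}{\kappa_s\Lambda_s}\quad\text{satisfies}\quad\langle v_h,\phi_x\rangle=h(x),\qquad\|v_h\|_2=\frac{\|h\|_2}{|\kappa_s|\sqrt{\Lambda_s}}.\tag{5.19}$$

The number $\kappa_s\sqrt{dD_s}$ is the $s$th coefficient of $\sigma$ in the orthonormal polynomials of the variable $\sqrt d\,\theta^\top x$. This variable converges to a standard Gaussian $Z$, with all moments. The coefficient therefore tends to

$$\mathbb E[\sigma(Z)h_s(Z)]=\frac{h_{s-2}(0)}{\sqrt{2\pi s(s-1)}}\ne0.$$

Thus $\|v_h\|_2\le C_sd^{s/2}\|h\|_2$ for large $d$. For Example 7, let $h$ be $d^{s/2}$ times the product of the first $s$ coordinates. Then $h\in\mathcal H_s$, $\|h\|_2\le1$ and $yh(x)\ge1$, which gives the stated margin.

**Proof of Theorem 8.** Constants in this proof depend only on $s$. By (5.2) and Hölder's inequality, there is a constant $\delta>0$ such that $\|h\|_1\ge20\delta$ for every unit vector $h\in\mathcal H_s$.

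Let $m\le d^s$, and consider the $\{\pm1\}$-valued classifiers given by networks of width at most $m$. Counting gate patterns and then linear thresholds, as in Lemma 10, bounds their growth function on $n'$ points by $(Cn')^{2md}$. Their VC dimension is therefore $O(md\log d)$. A class of VC dimension $V$ has an $L^2(\mu)$-net of radius $\delta$ and size $(C/\delta)^{CV}$ (Haussler, 1995). Here the net has size at most $\exp(Cmd\log d)$.

Let $h$ be uniform on the unit sphere of $\mathcal H_s$. For each fixed classifier $\varphi$,

$$\Pr(\langle h,\varphi\rangle>\delta)\le e^{-D_s\delta^2/2}.$$

Take $m=\lfloor c_sd^{s-1}/\log d\rfloor$ with $c_s$ small. A union bound over the net gives a unit vector $h$ such that $\langle h,\varphi\rangle\le2\delta$ for every classifier in the class.

Put $\Omega=\{\delta\le|h|\le1/\delta\}$. Then $\int_{\Omega^c}|h|\,d\mu\le2\delta$ and $\int_\Omega|h|\,d\mu\ge18\delta$. Let the input density be proportional to $|h|\,\mathbb I_\Omega$, and set $y=\operatorname{sign}h(x)$.

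This density is at most $1/(18\delta^2)$. By (5.19), the NTK margin is at least $c_sd^{-s/2}$, after decreasing $c_s$ if necessary. Finally, every classifier in the class satisfies

$$\mathbb E_\rho[y\varphi(x)]\le\frac{4\delta}{18\delta}<\frac13,$$

so its error exceeds $1/3$. ∎

**Proof of Proposition 9.** Let $\rho$ be uniform on the $2k$ points of a great circle at angles $\pi a/k$, $a\in[2k]$, with labels $(-1)^a$. Gradient descent changes only the components of the weights in the plane of this circle. We may therefore assume $d=2$.

In this dimension, $|\kappa_l|=1/(\pi(l^2-1))$ for even $l\ge2$. Apply (5.19) to $h(\vartheta)=\cos(k\vartheta)$. Since $\|\mathcal Dh(w)\|\le k$ and $\Lambda_k=1+k^2$, we have $\sup_w\|v_h(w)\|\le\pi k$. This gives the asserted margin.

Averaging against the labels removes all Fourier frequencies except the odd multiples of $k$. Hence

$$|\mathbb E_\rho[y\sigma(w^\top x)]|\le\|w\|\sum_{j\in\mathbb Z\text{ odd}}\frac1{\pi(j^2k^2-1)}\le\frac{2\|w\|}{k^2}.$$

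It follows that $\mathbb E_\rho[y\Phi(W;x)]\le2\|W\|/k^2$.

By Markov's inequality, $\|W_1\|^2\le4m$ with probability at least $1/2$. On this event, (5.15) and $z/(1+e^z)\le1$ give

$$\|W_{T+1}\|^2\le4m+3\eta T\le k^4/4.$$

Thus $\mathbb E_\rho[y\Phi(W_{T+1};x)]\le1$, and Jensen's inequality yields $F(W_{T+1})\ge\ell(1)$. ∎

## 6 Conclusions

We have shown that small-step gradient descent with the logistic loss reaches risk $\widetilde O(1/(n\gamma^2))$ at width $d^\varepsilon\gamma^{-2}$. The result holds in large dimension when the input density, the sample size and the width are polynomially bounded, and the exponent $2$ is optimal over this class. Constant step sizes are covered at width $d^\varepsilon\max\{\gamma^{-2},\gamma^{-3}/d\}$.

Three questions remain open. First, the term $\gamma^{-3}/d$ comes only from the few neurons that may leave their initial balls, and we do not know whether it is necessary. Second, the upper bound for small steps and the lower bound differ by a factor of about $d^{1+\varepsilon}$. Third, our proof does not cover discrete or strongly anisotropic inputs, and Proposition 9 shows that any extension must keep some restriction on their geometry.
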